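# BRAVO: Strict Improvement over All Clients in Offline Federated Reinforcement Learning at Near-Optimal Communication Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline federated reinforcement learning (FRL) learns from logs that different clients collected with policies of different quality. The policy improvement theorem for FOVA compares each client with a separate auxiliary policy, and its error depends on that client's data alone. We give a tabular method, BRAVO, whose single global policy obeys an improvement bound against all clients at once. Its statistical error depends on the pooled data, has no fixed floor, and attains the centralized minimax rate up to logarithms. We also determine how much communication strict improvement requires. Consider $S$ states, $A$ actions, effective horizon $H$, and a covered policy that beats every client by $\varepsilon$. For three clients, a long horizon and a large state space, we show that

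$$SA\,H\,(H/\varepsilon)^{2/R}$$

bits are necessary and sufficient in $R$ rounds, up to a factor polynomial in $R\log S$. The lower bound holds for every protocol and every sample size.

## I. Introduction

Vehicles, robots and other edge devices accumulate logs of their decisions. Offline FRL aims to turn these logs into one policy without new interaction and without moving the datasets to a server [2], [3]. The logging policies usually differ in quality. A client with a good policy has a reason to participate only if the result improves on that policy.

Qiao, Yue, Ren and Zhang [1] address this with FOVA, which combines a vote with advantage-weighted regression (AWR). Their Theorem 1 states that, with high probability,

$$J(\bar\pi_k^*)-J(\pi_{\beta_k})\ \ge\ \beta\,\mathrm{KL}(\bar\pi_k^*,\pi_{\beta_k})-\frac{2\alpha}{\delta(1-\gamma)}-\xi_b-\bar\xi. \tag{1}$$

Here $\pi_{\beta_k}$ is the behavior policy of client $k$ and $\bar\pi_k^*$ is its AWR target at temperature $\beta$. The parameter $\alpha$ weights a conservative penalty, $\delta$ lower-bounds the local state–action frequencies, and $\xi_b,\bar\xi$ are sampling errors.

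This guarantee has three gaps. First, $\bar\pi_k^*$ changes with $k$ and is not the policy that the server outputs. Second, the errors use only the data of client $k$, and the $\alpha$ term does not vanish for fixed $\alpha$. Third, the bound does not say how much communication improvement takes.

We close these gaps with BRAVO (*BRAcketing and VOte*). The server keeps lower and upper bounds on a penalized cost function and narrows them geometrically. A statewise vote then chooses among several penalty levels. With $H=1/(1-\gamma)$, our contributions are the following.

- **One policy against all clients (Theorem 1).** After $R$ rounds, simultaneously for every client $k$ and every policy $\pi$,
$$J(\bar\pi)-J(\pi_{\beta_k})\ge J(\pi)-J(\pi_{\beta_k})-\widetilde O\Big(\sqrt{H^3\,\mathbb E_{d^\pi}[1/n(s,a)]}\Big)-\varepsilon,$$
where $n(s,a)$ is the pooled count. No coverage condition is assumed. Taking $\pi$ to be an AWR policy gives a KL gain as in (1).
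- **Few rounds.** For a constant number of clients, the cost is $\widetilde O(SAH(H/\varepsilon)^{2/R})$ bits. For $K$ clients and logarithmically many rounds, it is $\widetilde O(SA(K+H))$ bits in total.
- **A matching converse (Theorem 2).** Merely obtaining $J(\bar\pi)>\max_kJ(\pi_{\beta_k})$ can require $\widetilde\Omega(SAH(H/\varepsilon)^{2/R})$ bits, even when a margin of $\varepsilon$ is available.

Throughout, tildes hide factors polynomial in $R$ and in logarithms of the parameters.

Section II discusses earlier work, Section III gives the model, and Section IV describes BRAVO. Sections V–VII compare guarantees, state limitations and conclude. The theorems and their proofs are in Appendices A and B.

## II. Related Work

**Online FRL.** When every client can sample every state–action pair, Salgia and Chi [9] obtain minimax sample complexity with $\widetilde O(H)$ rounds and $\widetilde O(SAH)$ bits per client. Their lower bounds concern Q-learning with periodic averaging and specified step sizes. Maity and Mitra [10] give a robust method with few rounds. Our converse allows arbitrary messages and arbitrary local computation, and its hardness comes from the clients' different coverage.

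**Offline RL.** Safe improvement over one behavior policy is studied in [11], [12]. Pessimism under single-policy coverage is analyzed in [13], and Li et al. [14] establish the minimax sample size $\widetilde\Theta(H^3SC/\varepsilon^2)$. We attain this known rate under communication constraints.

**Offline FRL.** FEDORA [2], DRPO [3], FOVA [1] and FORLER [4] handle uneven data through ensembles or regularization. Zhou et al. [6] treat multi-site linear models. The closest finite-sample result is FedLCB-Q [5], which uses $\widetilde O(H)$ rounds in finite-horizon MDPs and exceeds the minimax sample size by a factor $H^3$. Existing lower bounds address one-round estimation [7] and propagation along a network of machines [8]. To our knowledge, the trade-off in Theorems 1 and 2 has not been published.

**Techniques.** Combining exact products with sampled corrections is the variance reduction of [15]. With logarithmically many exact products, Jin et al. [16] use $\widetilde O(H^2)$ samples per pair, whereas our rounds use $\widetilde O(H)$. The recent paper [17] also refines a Bellman supersolution and a policy one scale at a time. Our concentration step adapts the leave-one-out idea of [18], and our quadratic maps play the role of the total-variance bound of [19]. The vote follows generalized policy improvement [20] and FOVA.

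The converse uses the pointer-chasing argument of [21], polynomial fingerprints, and Hadamard encoding as in [23]. It is guided by the view of a policy as a prover facing a verifier with little memory [22]. Its main new component is a lookup with retries, which stores a factor of about $H$ more bits in each transition row.

## III. Preliminaries

### A. Federated Reinforcement Learning

The $K$ clients share an MDP with $S$ states, $A$ actions, kernel $P$, rewards in $[0,1]$ with mean $r(s,a)$, initial distribution $\mu_0$, and discount $\gamma\in(0,1)$. For a stationary policy $\pi$, let $V^\pi$ be its value function, $J(\pi)=\mu_0V^\pi$ its return, and $d^\pi$ its normalized discounted occupancy. We often use $\gamma H=H-1$.

### B. Offline Federated Reinforcement Learning

Client $k$ holds a dataset $\mathcal D_k$ of transitions $(s,a,r,s')$ logged under an unknown policy $\pi_{\beta_k}$. The total size $N$ is known.

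Let $N_k(s,a)$ be the local counts, $N(s,a)=\sum_kN_k(s,a)$, and $n(s,a)=\max\{1,N(s,a)\}$. Each client replaces every reward by a Bernoulli variable with that mean, so reward sums are integers. Let $\hat r$ and $\hat P$ be the pooled empirical reward and kernel. At an unvisited pair, set $\hat r=0$ and let $\hat P$ be a self-loop.

### C. System Model

In a round, the server sends messages and then all clients reply simultaneously. After $R$ rounds the server outputs a stationary policy. Messages are self-delimiting, and cost means worst-case total length. Our upper bound counts both directions. Our lower bound counts only uploads and permits shared randomness.

## IV. Proposed Method

Fix $R\ge1$, $\varepsilon\in(0,H]$ and a failure probability $\delta\in(0,1)$. Table I lists the derived parameters.

**Table I: Key notation**

| Symbol | Definition |
|---|---|
| $\theta$ | $\frac1{10}(\varepsilon/H)^{1/R}$ |
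| $\Delta_t$ | $H(10\theta)^t$, so $\Delta_0=H$ and $\Delta_R=\varepsilon$ |
| $G$ | $\lfloor H/\theta\rfloor+1$ |
| $\mathcal J$ | $\{0,1,\dots,\lceil\log_2 2N\rceil\}$ |
| $\iota$ | $\ln(8\lvert\mathcal J\rvert R\,SA\,G^R/\delta)$ |
| $m$ | $\lceil H\iota/\theta^2\rceil$ |

BRAVO runs one candidate for each $j\in\mathcal J$. Candidate $j$ minimizes the cost $c_j=1-\hat r+b_j$, where

$$\eta_0=0,\quad b_0=H\sqrt{\iota/n},\qquad\eta_j=2^{-j-1},\quad b_j=\frac{\eta_j}H+\frac{H\iota}{\eta_jn}\quad(j\ge1).$$

It keeps vectors $L^j\le U^j$ and a deterministic policy $\pi^j$. Initially $L^j=0$, $U^j=H$, and $\pi^j$ is arbitrary.

### A. Local Policy Evaluation with Resampling

In each round the server obtains a *sketch* $\tilde P$. Its row $\tilde P_{sa}$ is the empirical distribution of $m$ fresh independent draws from $\hat P_{sa}$. To produce one draw at a visited pair, the server picks client $k$ with probability $N_k(s,a)/N(s,a)$, and that client resamples one of its next states.

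In round 1 the counts are not yet known. Each client therefore sends its counts, its reward sums and $m$ draws per visited pair, and the server selects among these draws.

The server also maintains $\hat PL^j$ exactly. Each increment of $L^j$ is a known multiple of an integer vector with entries below $G$. The server broadcasts that vector in the next round. For each pair, every client returns the sum of the vector over its recorded next states.

### B. Policy Improvement with Brackets

For $\eta\in[0,1/4]$ and $x\in[0,\Delta]$, define

$$f_{\eta,\Delta}(x)=x-\eta(2x-x^2/\Delta),\qquad g_{\eta,\Delta}(x)=x+2\eta(2x-x^2/\Delta).$$

These maps act on vectors coordinatewise, and they satisfy

$$x-\eta\Delta\le f_{\eta,\Delta}(x)\le x\le g_{\eta,\Delta}(x)\le x+2\eta\Delta. \tag{2}$$

Consider candidate $j$ in round $t$, and drop the superscript. Put $\Delta=\Delta_{t-1}$ and $\tau=\theta\Delta/H$, and let $\lfloor\cdot\rfloor_\tau$ round down to a multiple of $\tau$. The server knows the residual

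$$e(s,a)=c_j(s,a)+\gamma\hat P_{sa}L-L(s).$$

It computes the least fixed point $X$ of

$$F(X)(s)=\Big\lfloor\min\Big\{\Delta,\ U(s)-L(s),\ \min_a\big[e(s,a)_++\gamma\tilde P_{sa}X\big]\Big\}\Big\rfloor_\tau. \tag{3}$$

This is a monotone map on a grid in $[0,\Delta]^S$ with $G$ values per coordinate. Iteration from zero therefore reaches $X$ in at most $SG$ steps.

With $f=f_{\theta,\Delta}$ and $g=g_{\theta,\Delta}$, the update is

$$\begin{aligned}Y&=\big(\lfloor f(X)-2H\tau\rfloor_\tau\big)_+,&L'&=L+Y,\\U^+&=L+g(X)+4H\tau,&U'&=\min\{U,U^+\}.\end{aligned} \tag{4}$$

Where $U^+(s)<U(s)$, the action $\pi(s)$ is replaced by a minimizing action in (3). Since $0\le Y\le X\le U-L$ and $U^+\ge L+X$, the ordering $0\le L\le U\le H$ is always preserved.

### C. Server Aggregation with Vote

At each state, the server follows the candidate with the smallest certified cost:

$$\bar U^j=g_{\eta_j,H}(U^j),\qquad j(s)\in\arg\min_j\bar U^j(s),\qquad\bar\pi(s)=\pi^{j(s)}(s). \tag{5}$$

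> **Algorithm 1: BRAVO.** For $t=1,\dots,R$:
> 1. The clients supply the sketch and the integer sums of Section IV-A.
> 2. The server applies (3) and (4) to every candidate.
> 3. The server forms $\bar\pi^t$ by (5).
>
> Output $\bar\pi=\bar\pi^R$.

## V. Comparison of Guarantees

Table II gives the cost of coming within $O(\varepsilon)$ of a deterministic policy with pooled coverage coefficient $C$, as defined in Corollary 2. FOVA's bound (1) gives no such pooled guarantee.

**Table II: Costs with logarithmic factors omitted, except for BRAVO's rounds**

| Method | Total samples | Rounds | Total bits |
|---|---|---|---|
| FedLCB-Q [5], finite horizon | $H^7SC/\varepsilon^2$ (the optimum has $H^4$) | $H$ | $K$ Q-tables per round |
| Method of [14], one backup per round | $H^3SC/\varepsilon^2$ | $H$ | $KSAH$ |
| BRAVO | $H^3SC/\varepsilon^2$ | $\lceil\log_2(H/\varepsilon)\rceil+1$ | $SA(K+H)$ |
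| BRAVO, constant $K$ | $H^3SC/\varepsilon^2$ | $R$ | $SAH(H/\varepsilon)^{2/R}$ |
| Lower bound, Theorem 2 | any | $R$ | $SAH(H/\varepsilon)^{2/R}$ |

## VI. Limitations and Future Work

The results concern tabular MDPs and a new algorithm. They do not certify FOVA's neural implementation, and we report no experiments. BRAVO uploads resampled next states and carries no formal privacy guarantee.

The converse assumes a large state space and a horizon of at least order $R\log S$. It loses a polynomial in $R$, so it is tight up to logarithms only for polylogarithmically many rounds. The sharp dependence on larger $R$, and on $K$, is not settled here.

## VII. Conclusion

One global policy can improve on every client whenever the pooled data sufficiently cover a better policy. BRAVO finds such a policy at the centralized statistical rate. In the regime of Theorem 2, its dependence on states, actions, horizon and margin cannot be improved by any protocol with the same small number of rounds.

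## Appendix A. Theoretical Analysis

We first prove a deterministic inequality and a concentration bound. From these we obtain conservatism, convergence of the brackets, and policy improvement.

### A. Conservatism

**Assumption 1.** Conditionally on all recorded state–action pairs, the outcomes $(r,s')$ are independent across samples and follow the laws of their pairs.

**Lemma 1.** Let $\eta\in[0,1/4]$, $X\in[0,\Delta]^S$, $x\in[0,\Delta]$ and $c,b\ge0$. For a distribution $p$ on states, put $v=\gamma(\eta/\Delta)\mathrm{Var}_p(X)$. With $f=f_{\eta,\Delta}$ and $g=g_{\eta,\Delta}$:

(a) If $x\le c+\gamma pX+v$, then $f(x)\le c+\gamma pf(X)$.

(b) If $x\ge c+\gamma pX-v-b$, then $g(x)\ge c+\gamma pg(X)-2b$.

*Proof.* Let $z=\gamma pX$. Both maps are quadratic and vanish at zero, with $f$ convex and $g$ concave. Hence

$$f(z)\le\gamma f(pX)=\gamma pf(X)-v,\qquad g(z)\ge\gamma g(pX)=\gamma pg(X)+2v.$$

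The slope of $f$ lies in $[0,1]$, so the hypothesis of (a) gives $f(x)\le f(z)+c+v$. The slope of $g$ lies in $[1,2]$, so the hypothesis of (b) gives $g(x)\ge g(z)+c-2v-2b$. Combining these with the display proves both claims. ∎

**Lemma 2.** Under Assumption 1, there is an event $\mathcal E$ of probability at least $1-\delta$ on which the following hold for every round, candidate and pair:

$$|(\tilde P_{sa}-\hat P_{sa})X|\le\frac\theta\Delta\mathrm{Var}_{\hat P_{sa}}(X)+\tau, \tag{6}$$

$$|\hat r-r|(s,a)+\gamma|(\hat P_{sa}-P_{sa})V|\le\gamma\frac{\eta_j}H\mathrm{Var}_{P_{sa}}(V)+b_j(s,a). \tag{7}$$

Here $V$ is either of $L^j,U^j$ at the end of the round.

*Proof.* Fix a state $s$. We first show that $X$ is determined by the number $X(s)$ and the coordinates of the map $F$ other than $s$.

Freeze coordinate $s$ at $X(s)$, and let $X'$ be the least fixed point in the remaining coordinates. Then $X'\le X$, so $F(X')(s)\le F(X)(s)=X'(s)$. Thus $F(X')\le X'$. The iteration from zero stays below $X'$, which gives $X\le X'$ and hence $X=X'$.

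Since $X(s)$ has at most $G$ possible values, two facts follow.

1. Condition on the data, the earlier sketches, and the current sketch outside $s$. Then $X$ lies in a fixed list of at most $G$ vectors. The current draws at $s$ remain independent with law $\hat P_{sa}$.
2. Condition on all recorded pairs, and on all outcomes and sketches outside $s$. By induction on (4), the pair $(L^j,U^j)$ after round $t$ is determined by the $t$ successive values of $X(s)$. It therefore lies in a fixed list of at most $G^t$ pairs. The outcomes at $s$ retain their independent laws.

Now take a fixed vector with range in $[0,\Delta]$ and variance $\sigma^2$, and $n'$ independent draws. Let $0<\eta\le1/4$. By Bernstein's inequality, with probability at least $1-2e^{-\iota}$ the empirical mean deviates by at most

$$\sqrt{\frac{2\iota\sigma^2}{n'}}+\frac{2\Delta\iota}{3n'}\le\frac\eta\Delta\sigma^2+\frac{2\Delta\iota}{3\eta n'}.$$

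Applying this to the first list with $\eta=\theta$ and $n'=m$ gives (6).

Hoeffding's inequality gives $|\hat r-r|\le\sqrt{\iota/(2n)}$ at visited pairs. For $j\ge1$ this is at most $\eta_j/H+H\iota/(8\eta_jn)$, and Bernstein's bound on the second list gives (7). For $j=0$, Hoeffding's inequality on that list bounds the left side of (7) by $H\sqrt{\iota/(2n)}\le b_0$. At an unvisited pair the left side is at most $H\le b_j$.

The total failure probability is at most $2SAe^{-\iota}(|\mathcal J|RG+2|\mathcal J|RG^R+1)\le\delta$. ∎

**Lemma 3.** On $\mathcal E$, after round $t$ every candidate satisfies $U-L\le\Delta_t$ and

$$L(s)\le c_j(s,a)+\gamma\hat P_{sa}L\quad\text{for all }(s,a), \tag{8}$$

$$U(s)\ge c_j(s,\pi(s))+\gamma\hat P_{s\pi(s)}U\quad\text{whenever }U(s)<H. \tag{9}$$

*Proof.* The claims hold for $t=0$. Assume that they hold before round $t$. Then $e\ge0$ and $U-L\le\Delta$.

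*Lower bound.* By (3), (6) and Lemma 1(a),

$$f(X)(s)\le e(s,a)+\tau+\gamma\hat P_{sa}f(X).$$

Also $f(X)\le Y+(2H+1)\tau$. If $Y(s)>0$, it follows that

$$Y(s)\le f(X)(s)-2H\tau\le e(s,a)+\gamma\hat P_{sa}Y+(\gamma-1)\tau.$$

So $Y(s)\le e(s,a)+\gamma\hat P_{sa}Y$. This also holds when $Y(s)=0$, because $e,Y\ge0$. Adding $L(s)$ gives (8) for $L'$.

*Upper bound.* If $U^+(s)\ge U(s)$, the action is unchanged, and (9) persists because $U'\le U$. Otherwise $X(s)+4H\tau<U(s)-L(s)$, so the minimum in (3) is attained by the new action $a$. Then

$$X(s)\ge e(s,a)+\gamma\tilde P_{sa}X-\tau.$$

By (6) and Lemma 1(b) with $b=2\tau$,

$$g(X)(s)\ge e(s,a)+\gamma\hat P_{sa}g(X)-4\tau.$$

Adding $L(s)+4H\tau$ gives $U^+(s)\ge c_j(s,a)+\gamma\hat P_{sa}U^+$. Since $U^+\ge U'$ with equality at $s$, (9) follows.

*Width.* By (2),

$$U'-L'\le g(X)-f(X)+(6H+1)\tau\le10\theta\Delta=\Delta_t.\qquad∎$$

**Lemma 4.** On $\mathcal E$, after each round $t$ we have $V^{\bar\pi^t}\ge H-\bar U$ at every state, where $\bar U=\min_j\bar U^j$.

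*Proof.* Let $Z=H-V^{\bar\pi^t}-\bar U$. If $\bar U(s)\ge H$, then $Z(s)\le0$.

Otherwise put $j=j(s)$ and $a=\bar\pi^t(s)$. By (2), $U^j(s)<H$. Inequalities (9) and (7) give

$$U^j(s)\ge1-r(s,a)+\gamma P_{sa}U^j-\gamma\frac{\eta_j}H\mathrm{Var}_{P_{sa}}(U^j).$$

Lemma 1(b) and $\bar U^j\ge\bar U$ now yield $\bar U(s)\ge1-r(s,a)+\gamma P_{sa}\bar U$. By the Bellman equation for $\bar\pi^t$, this means $Z(s)\le\gamma P_{sa}Z$. Hence $\max Z_+\le\gamma\max Z_+$, so $Z\le0$. ∎

**Remark 1.** The server can compute the certificate $H-\bar U$. It never decreases from one round to the next, because each $U^j$ is nonincreasing.

### B. Bounding the Return

Define

$$\xi(\pi)=\min\Big\{7\sqrt{H^3\iota\,\mathbb E_{d^\pi}[1/n]},\ \ 2H^2\,\mathbb E_{d^\pi}\sqrt{\iota/n}\Big\}.$$

**Lemma 5.** On $\mathcal E$, $J(\pi)-J(\bar\pi^t)\le\xi(\pi)+\Delta_t$ for every policy $\pi$ and every $1\le t\le R$.

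*Proof.* Let $\underline L=f_{\eta_j,H}(L^j)$. By (8), (7) and Lemma 1(a),

$$\underline L(s)-\gamma P_{sa}\underline L\le1-r(s,a)+2b_j(s,a).$$

Summing against $Hd^\pi(s,a)$ gives $\mu_0\underline L\le H-J(\pi)+2H\,\mathbb E_{d^\pi}b_j$. By Lemma 3 and (2), $\bar U\le\underline L+\Delta_t+3\eta_jH$. Lemma 4 therefore implies

$$J(\pi)-J(\bar\pi^t)\le\Delta_t+3\eta_jH+2H\,\mathbb E_{d^\pi}b_j.$$

The choice $j=0$ gives the second branch of $\xi$.

For the first branch, put $\eta_*=\sqrt{H\iota\,\mathbb E_{d^\pi}[1/n]}\ge N^{-1/2}$. If $\eta_*>1/4$, then $7H\eta_*>H$ and the bound is trivial. Otherwise some $\eta_j$ lies in $(\eta_*/2,\eta_*]$. For this $j$, the last two terms are at most $5\eta_jH+2H\eta_*^2/\eta_j\le7H\eta_*$. ∎

### C. Policy Improvement of the Global Policy

**Theorem 1.** Under Assumption 1, with probability at least $1-\delta$, the output of BRAVO satisfies

$$J(\bar\pi)-J(\pi_{\beta_k})\ \ge\ J(\pi)-J(\pi_{\beta_k})-\xi(\pi)-\varepsilon \tag{10}$$

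simultaneously for all clients $k$ and all policies $\pi$, including data-dependent ones.

BRAVO uses $R$ rounds and $O\big(SA[Km+R(K|\mathcal J|+m)]\big)$ words of $O(\log(SNmG))$ bits, where $m=O(H\iota(H/\varepsilon)^{2/R})$. One extra opening round removes the term $Km$.

*Proof.* Inequality (10) is Lemma 5 with $t=R$. Round 1 costs $O(KSAm)$ words. Each later round needs $SAm$ draws and $O(K|\mathcal J|SA)$ words for increments, sums and requests. If the counts are sent in an opening round, the first sketch also needs only $SAm$ draws. ∎

**Corollary 1 (AWR gain).** Let $\mathrm{Adv}_k$ be the true advantage function of $\pi_{\beta_k}$, and let $\pi_{k,\beta}\propto\pi_{\beta_k}\exp(\mathrm{Adv}_k/\beta)$. On the event of Theorem 1, for all $k$ and all $\beta>0$,

$$J(\bar\pi)-J(\pi_{\beta_k})\ge\beta H\,\mathbb E_{s\sim d^{\pi_{k,\beta}}}\mathrm{KL}\big(\pi_{k,\beta}(\cdot|s)\,\|\,\pi_{\beta_k}(\cdot|s)\big)-\xi(\pi_{k,\beta})-\varepsilon.$$

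*Proof.* At each state, the mean of $\mathrm{Adv}_k$ under $\pi_{k,\beta}$ equals $\beta\,\mathrm{KL}+\beta\ln Z(s)$, where $Z(s)$ is the normalizer. Jensen's inequality gives $Z(s)\ge1$. Apply the identity $J(\pi)-J(\pi_{\beta_k})=H\,\mathbb E_{d^\pi}\mathrm{Adv}_k$ and then (10). ∎

**Corollary 2 (strict improvement).** Suppose also that the recorded pairs are independent, with those of client $k$ drawn from $d^{\pi_{\beta_k}}$. Put $\mu=\sum_k(|\mathcal D_k|/N)\,d^{\pi_{\beta_k}}$. With probability at least $1-2\delta$, every deterministic $\pi$ with $\min\{d^\pi,1/S\}\le C\mu$ satisfies

$$J(\bar\pi)\ge J(\pi)-28\,\iota\sqrt{H^3SC/N}-\varepsilon.$$

In particular, if such a policy beats every client by $\Gamma$, then $\varepsilon=\Gamma/2$ and $N=\widetilde O(H^3SC/\Gamma^2)$ suffice for $J(\bar\pi)>\max_kJ(\pi_{\beta_k})$.

*Proof.* Where $N\mu\ge8\iota$, Chernoff's bound gives $n\ge N\mu/2$ except with probability $e^{-\iota}$. Elsewhere $n\ge1\ge N\mu/(8\iota)$. So $n\ge N\mu/(8\iota)$ at all pairs with probability at least $1-\delta$.

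The support of $d^\pi$ has at most $S$ pairs, and on it $d^\pi/\mu\le C(1+Sd^\pi)$. Hence $\mathbb E_{d^\pi}[1/n]\le16\iota SC/N$. Substitute this into $\xi$. ∎

**Remark 2.** To compare errors with (1), let $N_k(s)=\sum_aN_k(s,a)$ and $\hat\pi_{\beta_k}(a|s)=N_k(s,a)/N_k(s)$. By Cauchy–Schwarz,

$$\sum_a\frac{\pi(a|s)}{\sqrt{n(s,a)}}\le\sqrt{\frac A{N_k(s)}\sum_a\frac{\pi(a|s)^2}{\hat\pi_{\beta_k}(a|s)}}.$$

The right side is the local quantity inside FOVA's transition error, with the behavior policy read empirically. So $\xi(\pi)$ is at most that error for every client, with $\sqrt\iota$ in place of its concentration constant. The first branch of $\xi$ lowers the horizon factor from $H^2$ to $H^{3/2}$. One may also take $\pi=\bar\pi_k^*$ in (10), so the single policy $\bar\pi$ competes with all of FOVA's targets.

## Appendix B. Communication Needed for Strict Improvement

We build an MDP whose optimal values follow a chain of pointers held alternately by two clients. Improving on a third client requires knowing where the chain ends. Apart from the notation of Section III and $R,H,\varepsilon$, symbols are local to this appendix.

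Put $\Lambda=(H/\varepsilon)^{2/R}$ and $\ell=\lceil\log_2S\rceil$. For a small absolute constant $c_0$ and a large absolute constant $C_0$, assume

$$A\ge4,\qquad0<\varepsilon\le c_0H,\qquad H\ge C_0R\ell,\qquad S\ge(AH\Lambda)^{C_0}. \tag{11}$$

### A. Pointer Chasing

The next lemma is the argument of [21], written for simultaneous messages.

**Lemma 6.** Let $z_0$ be uniform on a set of size $T$. Let $\varphi_1,\dots,\varphi_R$ be uniform maps from this set to itself, all independent, and put $z_i=\varphi_i(z_{i-1})$. Party 0 holds $z_0$ and the even maps, and party 1 holds the odd maps. Suppose an $R$-round protocol of $B$ bits lets an observer guess a fixed balanced Boolean function of $z_R$ with probability at least $2/3$. Then $B\ge T/(18R^2)$.

*Proof.* Fix all coins so that the success probability is still at least $2/3$. In round $i$, let party $(i-1)\bmod2$ also announce $z_{i-1}$. Let $Z_i$ consist of all messages and announcements through round $i$. Each item is a function of one party's input and earlier items, so the two inputs remain independent given $Z_i$.

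Let $d_i$ be the expected total variation distance between the law of $z_i$ given $Z_i$ and the uniform law. Then $d_0=0$.

Let $Y_i$ consist of $Z_{i-1}$ and the round-$i$ message of the owner of $\varphi_i$. By conditional independence, $\varphi_i$ has the same law given $Z_i$ as given $Y_i$. Likewise, $z_{i-1}$ has the same law given $Y_i$ as given $Z_{i-1}$.

Let $u(x)\in[0,1]$ be the distance from uniform of the law of $\varphi_i(x)$ given $Y_i$. Then

$$d_i=\mathbb E\,u(z_{i-1})\le d_{i-1}+\mathbb E\frac1T\sum_xu(x)\le d_{i-1}+\sqrt{\frac{I(\varphi_i;Y_i)}{2T}}.$$

The last step uses Pinsker's inequality, Jensen's inequality and the independence of the entries of $\varphi_i$.

The pointers announced in $Y_i$ are independent of $\varphi_i$, and there are at most $2^B$ message transcripts. Hence $I(\varphi_i;Y_i)\le B\ln2$. It follows that $1/6\le d_R\le R\sqrt{B/(2T)}$. ∎

### B. Storing Bits in Transition Rows

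Let $\kappa=\gamma^{-(\ell+2)}-1$. By (11), $\ell/H\le\kappa\le4\ell/H$. Choose the following powers of two, where $c_1$ is a small absolute constant:

- $h$ with $1/(2R)<\kappa h\le1/R$;
- $\nu$, the largest one not exceeding $\max\{1,c_1\Lambda/(R^2\ell)\}$;
- $Q$, the smallest one that is at least $\max\{A,\ell,16R^2h\nu\}$;
- $q$ with $2R\ell\le q<4R\ell$.

Label each $y\in\mathbb F_Q$ by a pair $(y^{(1)},y^{(2)})\in[h]\times\mathbb F_2^{\log_2\nu}$, using all labels equally often.

We define $D\ge h\nu/2$ sets $E_j\subseteq\mathbb F_Q$, indexed by *columns* $j$. For each string $\sigma\in\{0,1\}^D$ we define weights $W_\sigma$ on $\mathbb F_Q$ such that

$$W_\sigma(E_j)=p_{\sigma_j}, \tag{12}$$

where $p_0<p_1$ do not depend on $\sigma$ or $j$.

*Case $\nu=1$.* Take $D=h$, $E_j=\{y:y^{(1)}=j\}$ and $W_\sigma(y)=\sigma_{y^{(1)}}/Q$. Then (12) holds with $p_0=0$ and $p_1=1/h$.

*Case $\nu\ge2$.* Draw a public uniform sign $\zeta_\chi$ for each nontrivial character $\chi$ of $\mathbb F_2^{\log_2\nu}$. The columns are the pairs $(g,\chi)$ with $g\in[h]$. With $\alpha=(8\nu\ell)^{-1/2}$, set

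$$E_{g,\chi}=\{y:y^{(1)}=g,\ \zeta_\chi\chi(y^{(2)})=1\},$$

$$W_\sigma(y)=\frac1{2Q}\Big(1+\alpha\sum_\chi\sigma_{y^{(1)},\chi}\,\zeta_\chi\,\chi(y^{(2)})\Big).$$

Orthogonality of characters gives (12) with $p_0=1/(4h)$ and $p_1=(1+\alpha)/(4h)$.

Call $\sigma$ *valid* if $0\le W_\sigma\le1/Q$. In the first case every string is valid. In the second, Hoeffding's inequality shows that any fixed collection of at most $SA$ strings is valid except with probability

$$2SAQ\,e^{-4\ell}\le2/S\le1/12. \tag{13}$$

### C. The Hard MDP

We use rewards in $[-1,1]$ and rescale at the end. Three absorbing states $\top,\bot,\circ$ have rewards $1,-1,0$, and all other rewards are zero. Every action not described below is *stop*, which leads to $\circ$. Every nonabsorbing state has a stop action.

A state *tests* a predicate at level $\Delta$ if its optimal value is $\Delta$ when the predicate is true and $0$ when it is false. We use two gates.

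- **OR.** A binary tree of choices, padded to depth $\ell$, selects among $n\le S$ states and uses at most $2n+\ell$ new states. If its inputs test predicates at level $\Delta$, its root tests their disjunction at level $\gamma^\ell\Delta$.
- **Threshold.** Suppose a state $x$ has value $v_1$ when a predicate is true and at most $v_0$ otherwise, where $0\le v_0<v_1$. Add a state with an action leading to $x$ with probability $H/(H+v_0)$ and to $\bot$ otherwise. This action has value $\gamma H(V^*(x)-v_0)/(H+v_0)$. The new state thus tests the predicate at level $\gamma H(v_1-v_0)/(H+v_0)$.

**Addresses.** A *curve* is a polynomial $\psi(y)=a_0+a_1y+a_2y^2$ over $\mathbb F_Q$, with $a_2$ in a fixed set of size $A-1$. Let $\mathcal W$ be the set of pairs $w=(\psi,j)$ of a curve and a column.

An address is $z=(b,w)$, with a *block* $b\in\{0,\dots,M-1\}$ and $w\in\mathcal W$. Here $M$ is the largest even integer not exceeding $c_2S/(Rq^4Q^2)$, for a small absolute constant $c_2$. The quantities $R,q,Q,D$ are polynomially bounded in $AH\Lambda$, so (11) gives $|\mathcal W|\le M\le S$. The number of addresses is

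$$T=MQ^2(A-1)D=\Omega\Big(\frac{SA\,h\nu}{Rq^4}\Big)=\Omega\Big(\frac{SAH\Lambda}{R^8\ell^6}\Big). \tag{14}$$

Write $b$ and $w$ as $\ell$-bit strings, and read them as polynomials $b(\cdot),w(\cdot)$ over $\mathbb F_q$ of degree below $\ell$. The constant coefficient $b(0)$ is the parity of $b$. Two distinct such polynomials agree on at most a $1/(2R)$ fraction of $\mathbb F_q$.

A *literal* $\omega=(t,u,t',u')\in\mathbb F_q^4$ is true for $(b,w)$ if $b(t)=u$ and $w(t')=u'$.

**Layers.** Take a pointer-chasing input on the set of addresses. Layer $i$ contains, for each literal, a state that tests whether the literal is true for $z_i$. These tests have a common level that does not depend on the input.

In layer 0, the state for $\omega$ has an action leading to $\top$ if $\omega$ is true for $z_0$, and to $\circ$ otherwise. Its level is $\gamma H$.

For $i\ge1$, write $z_{i-1}=(b^*,w^*)$ and $w^*=(\psi^*,j^*)$. Call $(y,v)\in\mathbb F_Q^2$ *active* if $v=\psi^*(y)$ and $y\in E_{j^*}$. Layer $i$ is built in five steps.

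1. For each $(t,u,w)$, add a state that draws $t'$ uniformly and moves to the literal $(t,u,t',w(t'))$ of layer $i-1$. A threshold with $v_0=v_1/(2R)$ then tests "$b^*(t)=u$ and $w=w^*$".
2. For each $(t,u,y,v)$, take the OR of the Step 1 tests over all $w=(\psi,j)$ with $\psi(y)=v$ and $y\in E_j$. This tests "$b^*(t)=u$ and $(y,v)$ is active".
3. For each $(b,y,v)$, add a state that draws $t$ uniformly and moves to the Step 2 test $(t,b(t),y,v)$. A threshold with $v_0=v_1/(2R)$ then tests "$b=b^*$ and $(y,v)$ is active".
4. For each $(\omega,b)$, add the lookup described below. It tests "$b=b^*$ and $\omega$ is true for $z_i$".
5. For each $\omega$, take the OR of the lookups over $b$.

**Lookup with retries.** The lookup for $(\omega,b)$ has a *hub*, $Q^2$ *row states* $(a_0,a_1)$, $Q^2$ *exits* $(y,v)$, and one dummy exit. From the hub, a choice tree of depth $\ell$ selects a row state. An action $a_2$ then completes a curve $\psi$.

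Let $\sigma_j=1$ exactly when $\omega$ is true for $\varphi_i(b,(\psi,j))$. The action moves to exit $(y,\psi(y))$ with probability $W_\sigma(y)$, and to the dummy exit with the remaining probability.

Every exit has an action returning to the hub. Exit $(y,v)$ also has an action leading to the Step 3 test $(b,y,v)$. The output of the lookup is a threshold on the hub.

**Lemma 7.** Suppose all strings used are valid. Then the threshold can be chosen, independently of the input, so that the lookup tests the stated predicate. It multiplies the level by at least $e^{-O(1/R)}$ if $\nu=1$, and by at least $\alpha/(64R)$ if $\nu\ge2$.

*Proof.* Let $\Delta\le H$ be the level of Step 3. Let $p$ be the largest probability, over curves, of reaching an exit whose Step 3 predicate is true. The hub value $x$ solves

$$(1+\kappa)x=p\max\{\Delta,x\}+(1-p)x.$$

The unique solution is $x=\Delta\Phi(p)$, where $\Phi(p)=p/(p+\kappa)$.

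If $b\ne b^*$, then $p=0$. Suppose $b=b^*$. By (12), the curve $\psi^*$ reaches an active exit with probability $p_1$ if $\omega$ is true for $z_i$, and with probability $p_0$ otherwise. Any other curve meets $\psi^*$ in at most two points, so its probability is at most $2/Q$.

Put $p_-=\max\{p_0,2/Q\}$, which is less than $p_1$. The hub value is exactly $\Delta\Phi(p_1)$ when the predicate is true, and at most $\Delta\Phi(p_-)$ otherwise. The threshold therefore multiplies $\Delta$ by at least

$$\gamma\,\frac{\Phi(p_1)-\Phi(p_-)}{1+\Phi(p_-)}.$$

If $\nu=1$, then $\Phi(p_1)=1/(1+\kappa h)\ge R/(R+1)$ and $\Phi(p_-)\le2/(Q\kappa)\le1/(4R)$. This gives the first claim.

If $\nu\ge2$, then $p_-=p_0$. Using $p_1\le1/(2h)$ and $\kappa\le1/h$,

$$\Phi(p_1)-\Phi(p_0)=\frac{\kappa\alpha/(4h)}{(p_1+\kappa)(p_0+\kappa)}\ge\frac{\alpha\kappa h}8\ge\frac\alpha{16R}.$$

Since $\gamma\ge1/2$ and $\Phi\le1$, the second claim follows. ∎

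**Initial state.** For each $u\in\{0,1\}$, the OR of the layer-$R$ literals $(0,u,t',u')$ tests whether the block of $z_R$ has parity $u$. Let $\Delta^*$ be the common level of these two tests.

The process starts at a state $s_0$. Besides stop, it has the following actions.

- *Guess $u$*, for $u\in\{0,1\}$, leads to the test for $u$ with probability $H/(H+\Delta^*/2)$, and to $\bot$ otherwise.
- *Explore* leads to $\bot$ with probability $1/2$, and to a uniform state otherwise.

The right guess has optimal value $\Gamma=\gamma H\Delta^*/(2H+\Delta^*)\ge\Delta^*/6$, and the wrong guess has optimal value $-\Gamma$. Exploring has value at most zero, since no state is worth more than $H$. Thus every policy satisfies

$$J(\pi)\le\Gamma\big[\pi(\text{right guess}\mid s_0)-\pi(\text{wrong guess}\mid s_0)\big], \tag{15}$$

and the optimal return is $\Gamma$.

**Lemma 8.** The construction fits in $S$ states, and $\Gamma\ge2\varepsilon$.

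*Proof.* In each layer, Steps 1 and 2 use $O(q^2Q^2|\mathcal W|)$ states, and Steps 3–5 use $O(q^4Q^2M)$ states. As $|\mathcal W|\le M$, the total is $O(Rq^4Q^2M)$. This is at most $S$ for small $c_2$. We pad with states that can only stop.

In each layer, Steps 1, 2, 3 and 5 together multiply the level by at least

$$\gamma^{2\ell+4}\Big(\frac{1-1/(2R)}{1+1/(2R)}\Big)^2\ge e^{-O(1/R)},$$

by (11). Hence $\Gamma\ge cH\lambda^R$ for an absolute $c>0$, where $\lambda$ is the lower bound on the factor in Lemma 7.

If $\nu=1$, then $\lambda^R$ is bounded below by an absolute constant. So $\Gamma\ge2\varepsilon$ for small $c_0$. If $\nu\ge2$, then $\lambda\ge\Lambda^{-1/2}/(64\sqrt{8c_1})$. Since $\Lambda^{-R/2}=\varepsilon/H$, we get $\Gamma\ge2\varepsilon$ for small $c_1$. ∎

### D. Lower Bound for Every Protocol

**Theorem 2.** There are absolute constants $c_0,C_0,c_3>0$ such that, under (11), there is a family of MDPs with $S$ states and $A$ actions, each equipped with three behavior policies, having the following properties.

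1. In every member, $\max_\pi J(\pi)\ge\max_kJ(\pi_{\beta_k})+\varepsilon$.
2. In every member, $\frac13\sum_kd^{\pi_{\beta_k}}(s,a)\ge1/(12SA^2H)$ for all pairs.
3. Give each client any fixed number of independent transitions from its own occupancy. Suppose an $R$-round protocol achieves $J(\bar\pi)>\max_kJ(\pi_{\beta_k})$ with probability at least $3/4$ on every member. Then its worst-case upload is at least
$$c_3\,\frac{SA\,H\,(H/\varepsilon)^{2/R}}{R^{10}\,\ell^6}\quad\text{bits}.$$

*Proof.* The family consists of the MDPs above, over all inputs and signs for which every string used is valid.

Call the literal states of layer 0 and the row states of later layers *private*. Only their transitions depend on the pointer-chasing input. For $k\in\{0,1\}$, client $k$ stops at the private states of layers whose parity differs from $k$, and acts uniformly everywhere else. Client 2 always stops.

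Client 2 has return zero. By (15), the other two have return at most zero. Rescaling rewards by $r\mapsto(1+r)/2$ halves all differences of returns, so Lemma 8 gives property 1.

At every state, one of clients 0 and 1 acts uniformly. That client reaches the state at time 1 with probability at least $1/(2SA)$. Its occupancy of each pair at that state is therefore at least $\gamma/(2SA^2H)$, which gives property 2.

For property 3, the two pointer-chasing parties draw the signs publicly. The data distribution of client $k\in\{0,1\}$ depends only on the signs and on the input of party $k$. That party can therefore simulate the client, using an arbitrary dataset if one of its strings is invalid. Client 2 and the server are simulated from public coins and the transcript.

By (13), the MDP belongs to the family with probability at least $11/12$. If the output then improves strictly on client 2, (15) shows that it gives the right guess more probability than the wrong one. The transcript thus reveals the parity of the block of $z_R$ with probability at least $3/4-1/12=2/3$. This parity is balanced because $M$ is even. Lemma 6 and (14) complete the proof. ∎

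**Remark 3.** By property 2, Corollary 2 applies to this family with equal dataset sizes and $C=12A^2H$. Run BRAVO with accuracy $\varepsilon/2$, $\delta=1/8$ and $N=\widetilde O(SA^2H^4/\varepsilon^2)$. Both $\iota$ and the word length are then $O(R\ell)$, so BRAVO achieves the strict improvement in property 3 with

$$O\big(R^3\ell^2\,SAH(H/\varepsilon)^{2/R}\big)$$

bits. The two theorems therefore agree up to a polynomial in $R\log S$.

**Remark 4.** Under (11), one round costs $\widetilde\Theta(SAH^3/\varepsilon^2)$ bits and two rounds cost $\widetilde\Theta(SAH^2/\varepsilon)$ bits. Logarithmically many rounds remove the polynomial dependence on the margin. No polylogarithmic number of rounds removes the remaining factor $H$.

## References

[1] N. Qiao, S. Yue, J. Ren, and Y. Zhang, "FOVA: Offline federated reinforcement learning with mixed-quality data," arXiv:2512.02350, 2025.

[2] D. Rengarajan, N. Ragothaman, D. Kalathil, and S. Shakkottai, "Federated ensemble-directed offline reinforcement learning," NeurIPS, 2024.

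[3] S. Yue et al., "Federated offline policy optimization with dual regularization," IEEE INFOCOM, 2024.

[4] N. Qiao and S. Yue, "FORLER: Federated offline reinforcement learning with Q-ensemble and actor rectification," arXiv:2602.02055, 2026.

[5] J. Woo, L. Shi, G. Joshi, and Y. Chi, "Federated offline reinforcement learning: Collaborative single-policy coverage suffices," arXiv:2402.05876, 2024.

[6] D. Zhou et al., "Federated offline reinforcement learning," arXiv:2206.05581, 2022.

[7] J. K. Ziomek, J. Wang, and Y. Yang, "Settling the communication complexity for distributed offline reinforcement learning," arXiv:2202.04862, 2022.

[8] I. F. Shihab, "Locality, not spectral mixing, governs direct propagation in distributed offline dynamic programming," arXiv:2604.18615, 2026.

[9] S. Salgia and Y. Chi, "The sample-communication complexity trade-off in federated Q-learning," arXiv:2408.16981, 2024.

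[10] S. Maity and A. Mitra, "Robust federated Q-learning with almost no communication," arXiv:2609.20174, 2026.

[11] R. Laroche, P. Trichelair, and R. Tachet des Combes, "Safe policy improvement with baseline bootstrapping," ICML, 2019.

[12] A. Kumar, A. Zhou, G. Tucker, and S. Levine, "Conservative Q-learning for offline reinforcement learning," NeurIPS, 2020.

[13] P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, and S. Russell, "Bridging offline reinforcement learning and imitation learning: A tale of pessimism," NeurIPS, 2021.

[14] G. Li, L. Shi, Y. Chen, Y. Chi, and Y. Wei, "Settling the sample complexity of model-based offline reinforcement learning," *Annals of Statistics*, 2024.

[15] A. Sidford, M. Wang, X. Wu, and Y. Ye, "Variance reduced value iteration and faster algorithms for solving Markov decision processes," SODA, 2018.

[16] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang, "Truncated variance reduced value iteration," NeurIPS, 2024; and "Reusing samples in variance reduction," arXiv:2509.02526, 2025.

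[17] "Optimal model-free sample complexity for time-homogeneous MDPs," arXiv:2612.20059, 2026.

[18] A. Agarwal, S. Kakade, and L. F. Yang, "Model-based reinforcement learning with a generative model is minimax optimal," COLT, 2020.

[19] M. G. Azar, R. Munos, and H. J. Kappen, "Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model," *Machine Learning*, 2013.

[20] A. Barreto et al., "Successor features for transfer in reinforcement learning," NeurIPS, 2017.

[21] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM Journal on Computing*, 1993.

[22] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum, "Delegating computation: Interactive proofs for muggles," *Journal of the ACM*, 2015.

[23] C. Dwork and S. Yekhanin, "New efficient attacks on statistical disclosure control mechanisms," CRYPTO, 2008.
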